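\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\C}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\bb}{\mathbf b}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\hyp}{\operatorname{hyp}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal pairs with $C^{1,1}_{loc}$ graphs for a Lorentzian cost
along displacement interpolations with lightlike rays}
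\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the dual transport problem for the cost $(\tau(y)-\tau(x)-d(x,y))^2$ on a globally hyperbolic spacetime. For timelike transport admitting a dual solution, Metsch found optimal pairs at intermediate times that are $C^{1,1}_{loc}$ on open sets of full measure. If mass moves at the speed of light, all optimal pairs may be discontinuous on sets of positive measure. We show that the regularity nevertheless survives for their graphs. Away from the rest points of the coupling, these can be chosen to be $C^{1,1}_{loc}$ hypersurfaces, even across jumps, and a transport ray is lightlike exactly when the graph is vertical above it. For causally compact supports we also construct one subsolution of the Hamilton-Jacobi equation which is optimal for all pairs of times and has a $C^{1,1}_{loc}$ graph away from the two supports.
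\end{abstract}

\section{Introduction}

Throughout, $(M,g)$ is a globally hyperbolic spacetime of dimension $n\geq2$ with time separation $d$, and $\C_x$ is the closed cone of future causal vectors at $x$. We fix a complete Riemannian metric $h$ and, using \cite{BS}, a smooth function $\tau$ such that
\begin{align}
d\tau(v)\geq\max\{|v|_h,2|v|_g\}\quad\text{for } v\in\C_x, \label{steep}
\end{align}
where $|v|_g:=\sqrt{|g(v,v)|}$. Put $F(v):=d\tau(v)-|v|_g$ for $v\in\C_x$, and
\[
\ell(x,y):=\begin{cases}\tau(y)-\tau(x)-d(x,y),&(x,y)\in J^+,\\ \infty,&\text{otherwise.}\end{cases}
\]
The minimal action of the Lagrangian $L=F^2$ in time $t$ is $c_t:=\ell^2/t$. We write $c:=c_1$.

The following data are fixed. Let $\mu_0,\mu_1$ be Borel probability measures with supports $S_0,S_1$ and finite total cost, and let $\pi$ be an optimal coupling. Let $\Pi$ be a probability measure on the causal $L$-minimizers $[0,1]\to M$ with $(e_0,e_1)_\#\Pi=\pi$, where $e_t(\gamma):=\gamma(t)$. Put $\mu_t:=(e_t)_\#\Pi$ and $\pi_{s,t}:=(e_s,e_t)_\#\Pi$. As in \cite{M}, we assume that a \emph{$(c,\pi)$-calibrated pair} $\varphi,\psi:M\to\Rb$ is given:
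\[
\psi(y)-\varphi(x)\leq c(x,y)\quad\text{for all $x,y$, with equality $\pi$-a.e.,}
\]
where $\pm\infty\mp\infty:=-\infty$. A calibrated pair that is integrable with respect to the marginals solves the dual problem, and is called \emph{optimal}. The measure $\Pi$ is concentrated on the set $A$ of causal minimizers $\gamma$ for which $(\gamma(0),\gamma(1))$ lies in $\supp\pi$ and gives equality. We call the elements of $A$ \emph{rays}, and set
\[
u_\gamma(t):=(1-t)\varphi(\gamma(0))+t\psi(\gamma(1))\in\R.
\]

Metsch \cite{M} proved that, if $\pi(I^+)=1$ and $0<s<t<1$, some $(c_{t-s},\pi_{s,t})$-calibrated pair is $C^{1,1}_{loc}$ on open sets of full measure. This is a Lorentzian version of Bernard's theorem on $C^{1,1}$ subsolutions \cite{B}. It was carried over to the costs $-d^p$ in \cite{MLL}, again for timelike transport. We ask \emph{what is left of this regularity at lightlike rays and, more generally, outside these open sets}.

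For the functions themselves, nothing is left. In Example \ref{ex1} the supports are compact and disjoint and $\varphi,\psi$ are bounded, but every intermediate calibrated pair is discontinuous on a set of positive measure. The answer changes if we consider graphs. In Minkowski space, let $\sigma:=-g(y-x,y-x)$. Near a point $y\neq x$ of the future light cone of $x$, the function $c(x,\cdot)$ has a square root singularity and then jumps to $\infty$. Its epigraph, however, is given by
\[
\sigma\geq\big(\tau(y)-\tau(x)-\sqrt u\big)_+^2,
\]
and the boundary of this set is of class $C^{1,1}$. This suggests the following definition.

\begin{definition}\rm
Let $N$ be a manifold and $f:N\to\Rb$. Put $\epi f:=\{u\geq f(x)\}$ and $\hyp f:=\{u\leq f(x)\}$, as subsets of $N\times\R$. The \emph{completed graph} of $f$ is $\Gr f:=\partial\epi f$. A point $z\in\Gr f$ is \emph{regular} if, on a neighbourhood of $z$, there is a $C^{1,1}$ function $\rho$ with $d\rho\neq0$ and
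\[
\{\rho>0\}\subseteq\epi f\subseteq\{\rho\geq0\}.
\]
A regular point is \emph{vertical} if $\partial_u\rho(z)=0$.
\end{definition}

Near a regular point, $\Gr f$ is the $C^{1,1}$ hypersurface $\{\rho=0\}$. If $(x,u)$ is regular and not vertical, then $f$ is finite and $C^{1,1}$ near $x$, by the implicit function theorem.

Our first theorem needs neither chronology nor compactness. Let
\[
\Omega:=\{x\in M\mid(x,x)\notin\supp\pi\}.
\]
This set is open, and $\Omega=M$ if $S_0\cap S_1=\emptyset$.

\begin{theorem}\label{main}
There are functions $\Phi_t,\Psi_t:M\to\Rb$, $0<t<1$, bounded if $\varphi$ and $\psi$ are bounded, with the following properties.
\begin{enumerate}[(i)]
\item For all $s<t$, the pair $(\Phi_s,\Psi_t)$ is $(c_{t-s},\pi_{s,t})$-calibrated, and it is optimal if $(\varphi,\psi)$ is. Moreover, $\Phi_t(\gamma(t))=\Psi_t(\gamma(t))=u_\gamma(t)$ for all $\gamma\in A$.
\item Every point of $\Gr\Phi_t$ and of $\Gr\Psi_t$ above $\Omega$ is regular.
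\item If $\gamma\in A$ is timelike, then $\gamma(t)\in\Omega$, and $(\gamma(t),u_\gamma(t))$ is a non-vertical point of both graphs. If $\gamma\in A$ is lightlike and $\gamma(t)\in\Omega$, it is a vertical point of both graphs.
\end{enumerate}
\end{theorem}

By (iii), this contains the main theorems of \cite{M}. The two functions above need not coincide, whereas Bernard's theorem provides a single subsolution. Our second theorem does so too.

\begin{theorem}\label{main2}
Suppose that $S_0\cap J^-(Q)$ and $S_1\cap J^+(Q)$ are compact for every compact $Q\subseteq M$. Then there is a function $U:(0,1)\times M\to\Rb$, bounded if $\varphi$ and $\psi$ are bounded, such that Theorem \ref{main}(i) holds with $\Phi_t=\Psi_t=U_t:=U(t,\cdot)$. A point $(t,x,u)\in\Gr U$ is regular, and $(x,u)$ is a regular point of $\Gr U_t$, in each of the following cases:
\begin{enumerate}[(a)]
\item $x\notin S_0\cup S_1$;
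\item $x\notin S_0\cap S_1$, and $\varphi_{|S_0}$, $\psi_{|S_1}$ are real-valued and continuous;
\item $(x,u)=(\gamma(t),u_\gamma(t))$ for a timelike $\gamma\in A$. In this case $U$ is $C^{1,1}$ near $(t,x)$.
\end{enumerate}
\end{theorem}

Example \ref{ex2} shows that the restrictions to $\Omega$ in Theorem \ref{main} and to $M\setminus(S_0\cup S_1)$ in Theorem \ref{main2}(a) cannot be dropped. The regularity of the graph has two consequences for the transport.

\begin{corollary}\label{cor}
Fix $0<t<1$.
\begin{enumerate}[(i)]
\item There is a set $\Sigma_t\subseteq\Omega$ with $\mathcal H^{n-1/2}(\Sigma_t)=0$ such that each of $\Phi_t,\Psi_t$ is $C^{1,1}$ near every point of $\Omega\setminus\Sigma_t$ at which it is finite. Every point $\gamma(t)\in\Omega$ of a lightlike ray belongs to $\Sigma_t$.
\item For rays with $\gamma(t)\in\Omega$, the direction $\dot\gamma(t)/F(\dot\gamma(t))$ is a function of $(\gamma(t),u_\gamma(t))$ which is Lipschitz on compact subsets of $\Omega\times\R$.
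\end{enumerate}
\end{corollary}

The dimension $n-\frac12$ is attained in Example \ref{ex1}. For comparison, Kell and Suhr \cite{KS} showed for the cost $-d$ that a dual solution excludes lightlike transport of positive mass when $\mu_0$ is absolutely continuous and the supports are disjoint. Under related assumptions, potentials are semiconvex on an open set of full measure \cite{M1,M2}. For the cost $-d$ and disjoint supports, Suhr \cite{S} proved that the direction of a ray is a $\frac12$-H\"older function of the position, and that this exponent is optimal. Part (ii) says that, for our cost, the Lipschitz estimate of Mather's graph theorem holds up to the light cone once the value of the potential is added as a variable.

The double Lax-Oleinik regularization of \cite{B,M,MLL} is not suited to these results. Both semigroups fix every function that is non-increasing along causal curves, however irregular it is. We work instead with epigraphs of subsolutions, regarded as future sets of a cone field on $\R\times M\times\R$. For mechanical Lagrangians this point of view is used by Minguzzi \cite{Mi}. The first step is to show that these sets contain balls of uniform radius, also at lightlike rays. Such interior sphere properties are familiar in control theory \cite{CF}, and they are known to give dimension bounds for singular sets \cite{MNV}.

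The second step consists of two variants of Ilmanen's insertion lemma \cite{I}, a lemma that Zavidovique \cite{Z} applied to subsolutions for discrete time. The new difficulty is that the inserted hypersurface must bound an epigraph (for Theorem \ref{main}) or a future set (for Theorem \ref{main2}). The use of convex envelopes is borrowed from \cite{FZ,ALM}, and their compatibility with differential inequalities goes back to \cite{ALL}. For future sets we show that all errors of the regularization are small multiples of the gap between the two obstacles. A sufficiently steep time function then absorbs them.

Section \ref{s2} introduces the cone field and proves the interior ball property. Sections \ref{s3} and \ref{s4} contain the two insertion results. The theorems and the corollary are proved in Section \ref{s5}, and the examples are given in the appendix.

\section{The Lagrangian and its cone field}\label{s2}

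We use the following facts from \cite{M}, Section 2. The set $J^+$ is closed, and $\ell$ is continuous on $J^+$ and satisfies the triangle inequality. Any $(x,y)\in J^+$ is joined by a causal minimizer. Such curves, simply called minimizers from now on, are smooth: they are the maximizing geodesics, parametrized so that $F(\dot\gamma)$ is constant. Along them, $\ell(\gamma(s),\gamma(t))=(t-s)F(\dot\gamma)$. By \eqref{steep} we have $|v|_h\leq2F(v)$, so a minimizer from $x$ to $y$ has $h$-length at most $2\ell(x,y)$.

\begin{definition}\rm
On $X:=\R\times M\times\R$ we write $(t,x,u)\preceq(t',x',u')$ if
\[
t\leq t',\qquad u\leq u',\qquad \ell(x,x')^2\leq(t'-t)(u'-u).
\]
A set $G\subseteq X$ is a \emph{future set} if $z\in G$ and $z\preceq z'$ imply $z'\in G$. \emph{Past sets} are defined dually. We also define the closed convex cones
\[
K_{(t,x,u)}:=\{(\alpha,v,\beta)\mid\alpha,\beta\geq0,\ v\in\C_x,\ F(v)^2\leq\alpha\beta\}.
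\]
\end{definition}

\begin{remark}\rm\label{rem}
For $t<t'$ the relation means $u'-u\geq c_{t'-t}(x,x')$. By the Cauchy-Schwarz inequality it is transitive, and $C^1$ curves tangent to $K$ are increasing for it. Conversely, distinct points $z\preceq z'$ are joined by a smooth curve with velocity in $K\setminus\{0\}$: take a minimizer in $M$, and let $t$ and $u$ be affine.

Reversing the time orientation and replacing $(t,\tau,u)$ by $(1-t,-\tau,-u)$ exchanges futures and pasts. We will use the resulting dual statements without proving them separately.
\end{remark}

Balls and normals below are Euclidean, with respect to a chart of $M$ and the coordinates $t,u$.

\begin{lemma}\label{q}
Let $Q$ be a compact subset of a coordinate domain of $M$, and let $\kappa>0$. There are $r,C>0$ with the following property. Consider a minimizer from $x_0\in M$ to $x\in Q$, with final velocity $v$ and with $\ell_0:=\ell(x_0,x)\geq\kappa$. Then there is a smooth function $q(y,\lambda)$ on $B_r(x)\times(-r,r)$ such that
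\begin{enumerate}[(i)]
\item $q(x,0)=0$, $|d_yq(x,0)|\geq1/C$ and $\|q\|_{C^2}\leq C$;
\item $dq(x,0)$ is a positive multiple of $-g(v,\cdot)-|v|_g\,d\tau+|v|_g\,d\lambda$;
\item $q(y,\lambda)\geq0$ implies $\ell(x_0,y)\leq\ell_0+\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By a finite covering we may assume that $Q$ lies in a convex normal neighbourhood $O$. On $O\times O$ consider the smooth function $\sigma(x_1,y):=-g(\exp_{x_1}^{-1}y,\exp_{x_1}^{-1}y)$. Choose $0<\eta\leq\kappa$ so that the closed $2\eta$-neighbourhood of $Q$ with respect to $h$ lies in $O$. Then
\[
\mathcal K:=\{(x_1,x)\mid x\in Q,\ \ell(x_1,x)=\eta\}
\]
is a compact subset of $O\times O$. Minimizers between such points stay in $O$, so $\sigma=d^2$ on $\mathcal K$.

Let $x_1$ be the point of the given minimizer with $\ell(x_1,x)=\eta$, and put
\[
q(y,\lambda):=\sigma(x_1,y)-\big(\tau(y)-\tau(x_1)-\eta-\lambda\big)^2 .
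\]
Rescale $v$ to be the final velocity of the geodesic $[0,1]\to O$ from $x_1$ to $x$. Then $|v|_g=d(x_1,x)=\tau(x)-\tau(x_1)-\eta$. Hence $q(x,0)=0$, and the Gauss lemma gives
\[
dq(x,0)=2\big(-g(v,\cdot)-|v|_g\,d\tau+|v|_g\,d\lambda\big).
\]
If $v$ is lightlike, then $d_yq(x,0)=-2g(v,\cdot)\neq0$. If $v$ is timelike, then $d_yq(x,0)(v)=-2|v|_gF(v)\neq0$. So (i) follows from the compactness of $\mathcal K$.

For small $r$, every $y\in B_r(x)$ lies in $O$ and satisfies $\tau(y)>\tau(x_1)$. If $q(y,\lambda)\geq0$, the geodesic from $x_1$ to $y$ is therefore future causal, and
\[
d(x_1,y)\geq\sqrt{\sigma(x_1,y)}\geq\tau(y)-\tau(x_1)-\eta-\lambda .
\]
Thus $\ell(x_1,y)\leq\eta+\lambda$. Adding $\ell(x_0,x_1)=\ell_0-\eta$ proves (iii).
\end{proof}

\begin{corollary}\label{balls}
For $Q$ and $\kappa$ as above there is $r>0$ with the following property. Let $z_0=(0,x_0,u_0)\preceq z=(t,x,u)$, where $x\in Q$, $\kappa\leq t\leq1$ and $\ell_0:=\ell(x_0,x)\geq\kappa$. Let $v$ be the final velocity of a minimizer from $x_0$ to $x$.
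\begin{enumerate}[(i)]
\item The set $\{(y,u')\mid z_0\preceq(t,y,u')\}$ contains a closed ball of radius $r$ with $(x,u)$ on its boundary. Its inner conormal there is a positive multiple of
\begin{align}
-g(v,\cdot)-|v|_g\,d\tau+\frac{t|v|_g}{2\ell_0}\,du. \label{normal}
\end{align}
\item If also $\ell_0\leq1/\kappa$, then $\{z'\in X\mid z_0\preceq z'\}$ contains a closed ball of radius $r$ with $z$ on its boundary.
\end{enumerate}
In both cases the $M$-component of the unit normal has length at least $r$.
\end{corollary}

\begin{proof}
Increasing $u_0$ makes both sets smaller, so assume that $t(u-u_0)=\ell_0^2$. Put $\lambda(t',u'):=\sqrt{t'(u'-u_0)}-\ell_0$. By Lemma \ref{q}, the inequality $q(y,\lambda(t',u'))\geq0$ implies $z_0\preceq(t',y,u')$.

In (i) we have $\lambda(t,u')=\sqrt{\ell_0^2+t(u'-u)}-\ell_0$. Its first two derivatives on $\{|u'-u|\leq\kappa^2/2\}$ are bounded in terms of $\kappa$ alone. In (ii), both $t$ and $u-u_0$ range in a compact subset of $(0,\infty)$. In either case the composed function has uniformly bounded $C^2$ norm on a neighbourhood of uniform size. At the base point it vanishes, and its $y$-derivative has length at least $1/C$. Taylor's formula gives the balls.
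\end{proof}

The next lemma identifies $F$ as the travel time of a navigation problem with strong wind, in the sense of \cite{CJS}.

\begin{lemma}\label{cone}
\begin{enumerate}[(i)]
\item The sets $E_x:=\{v\in T_xM\mid g(v,v)+(d\tau(v)-1)^2\leq0\}$ are solid ellipsoids depending smoothly on $x$, and
\[
\{v\in\C_x\mid F(v)=1\}\subseteq\partial E_x,\qquad E_x\subseteq\{v\in\C_x\mid F(v)\leq1\}.
\]
\item For every compact $Q\subseteq X$ there is $C$ such that each $b\in K_z$, $z\in Q$, extends to a smooth section $\bb$ of $K$ with $\|\bb\|_{C^2(Q)}\leq C|b|$.
\item For every Riemannian metric on $X$ there is a smooth function $\omega$ with $d\omega(b)\geq|b|$ for all $b\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{steep}, the form $\bar g:=g+d\tau^2$ is positive definite. If $W$ is the $\bar g$-gradient of $\tau$, then $E_x=\{|v-W|_{\bar g}^2\leq|W|_{\bar g}^2-1\}$. The radius is positive, since timelike vectors with $d\tau(v)=1$ are interior points. A vector $v\in E_x$ is causal and satisfies $|d\tau(v)-1|\leq|v|_g\leq|d\tau(v)|/2$. So it is future-directed, and $F(v)\leq1$. The other inclusion is immediate.

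(ii) Write $b=(\alpha,v,\beta)$ and keep $\alpha,\beta$ constant. If $v\neq0$, then $v/F(v)=W+(|W|_{\bar g}^2-1)^{1/2}e$ for a $\bar g$-unit vector $e$. Extend $e$ with constant coefficients in a local $\bar g$-orthonormal frame, and multiply the resulting extension of $v$ by a cutoff function with values in $[0,1]$. By (i), this is a causal vector field on which $F\leq F(v)$. Finitely many frames and cutoffs suffice for $Q$.

(iii) By \cite{BS}, Theorem 3 and the remark following it, a closed cone field which admits such a function for one complete metric admits one for every metric. For the metric $dt^2+h+du^2$ we can take $t+\tau+u$.
\end{proof}

\section{Majorants with regular graphs}\label{s3}

This section does not involve the Lorentzian structure. Semiconcavity is always meant with linear modulus. Recall that a function which is locally semiconcave and locally semiconvex is $C^{1,1}_{loc}$ (see \cite{FZ}).

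\begin{proposition}\label{maj}
Let $N$ be an $n$-manifold, $f:N\to\Rb$, $P\subseteq\{|f|<\infty\}$ and $Z:=\{(x,f(x))\mid x\in P\}$. Suppose that $N$ is covered by open sets $B$, each contained in a coordinate domain, for which there is $r=r(B)>0$ as follows: every $z\in Z$ above $B$ lies on the boundary of a ball of radius $r$ in $\epi f$ and of a ball of radius $r$ in $\hyp f$.

Then there is $\Phi\geq f$, with $\Phi=f$ on $P$, such that all points of $\Gr\Phi$ are regular. The hypersurface $\Gr\Phi$ contains $Z$ and is tangent to the balls there. If $f$ is bounded, so is $\Phi$.
\end{proposition}

\begin{proof}
The two open balls at $z$ are disjoint, hence tangent. Let $\nu_z$ be the unit normal pointing into the ball in $\epi f$.
\medskip

\noindent\textbf{First step: For each $B$ there is $\rho_B:\R^{n+1}\to[-1,1]$, non-decreasing in $u$ and with globally Lipschitz gradient, such that above $B$ we have $\rho_B\leq0$ on $\hyp f$, and $\rho_B(z)=0$, $\nabla\rho_B(z)=\nu_z$ for $z\in Z$.}

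Let $Z_B$ be the part of $Z$ above $B$. If it is empty, take $\rho_B=-1$. Otherwise let $D\subseteq\R^{n+1}$ be the part of $\hyp f$ above the coordinate domain, and let $e$ be the unit vector in the $u$-direction. Since $D-se\subseteq D$ for $s\geq0$, the signed distance $\delta:=\dist(\cdot,D)-\dist(\cdot,\R^{n+1}\setminus D)$ is non-decreasing in $u$. The two balls give $r-|k-r\nu_z|\leq\delta(z+k)\leq|k+r\nu_z|-r$. So, with $C:=\max\{1,1/(2r)\}$,
\begin{align}
|\delta(z+k)-\nu_z\cdot k|\leq C|k|^2\quad\text{for } z\in Z_B,\ k\in\R^{n+1}. \label{jet}
\end{align}
For $i=(z_i,s_i)\in Z_B\times[0,\infty)$ write $\nu_i:=\nu_{z_i}$, and put
\[
q_i(w):=\nu_i\cdot(w-s_ie-z_i)-2C|w-s_ie-z_i|^2,\qquad a:=\max\{-1,\sup_iq_i\}.
\]
Then $|a|\leq1$, the function $a$ is non-decreasing in $u$, and $a+2C|\cdot|^2$ is convex.

Let $\rho_B$ be the infimum of all $\phi\geq a$ for which $\phi-54C|\cdot|^2$ is concave. It belongs to this class itself, and $|\rho_B|\leq1$. The class also contains
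\[
\rho_B(\cdot+se)\quad(s\geq0)\qquad\text{and}\qquad\tfrac12\big(\rho_B(\cdot+k)+\rho_B(\cdot-k)\big)+2C|k|^2 .
\]
So both functions majorize $\rho_B$. Hence $\rho_B$ is non-decreasing in $u$ and $\rho_B+2C|\cdot|^2$ is convex. In particular, $\nabla\rho_B$ is globally Lipschitz.
\medskip

\noindent\textbf{Claim:} $\rho_B\leq0$ on $D$.

\noindent\textbf{Proof:} Fix $w\in D$, and put $k_i:=w-s_ie-z_i$ and $m_i:=-q_i(w)$. Since $w-s_ie\in D$, \eqref{jet} gives $\nu_i\cdot k_i\leq C|k_i|^2$. Therefore $C|k_i|^2\leq m_i$ and $|\nu_i\cdot k_i|\leq m_i$. Using \eqref{jet} again,
\[
|\delta(w-s_ie+\xi)-\nu_i\cdot\xi|\leq3m_i+2C|\xi|^2\quad\text{for all }\xi\in\R^{n+1}.
\]
If $s_i\geq s_j$, the monotonicity of $\delta$ now yields $(\nu_i-\nu_j)\cdot\xi\leq3(m_i+m_j)+4C|\xi|^2$. Taking $\xi=(\nu_i-\nu_j)/(8C)$, we obtain, for all $i$ and $j$,
\[
|\nu_i-\nu_j|^2\leq48C(m_i+m_j).
\]
Let $p$ be a limit point of $\nu_j$ along a sequence on which $m_j$ tends to its infimum. Then $|p|=1$ and $|\nu_i-p|^2\leq96Cm_i$ for all $i$. Consequently,
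\begin{align*}
q_i(w+\xi)&=-m_i+\nu_i\cdot\xi-4Ck_i\cdot\xi-2C|\xi|^2\\
&\leq-\tfrac12m_i+\nu_i\cdot\xi+6C|\xi|^2\ \leq\ p\cdot\xi+54C|\xi|^2 .
\end{align*}
The right-hand side is also at least $-1$. So it defines an admissible $\phi$ with $\phi(w)=0$. \hfill\checkmark
\medskip

For $z\in Z_B$ we have $\rho_B\geq q_{(z,0)}$ and $\rho_B(z)\leq0=q_{(z,0)}(z)$. Hence $\rho_B(z)=0$ and $\nabla\rho_B(z)=\nu_z$.
\medskip

\noindent\textbf{Second step: Gluing.}

Let $(\chi_j)$ be a locally finite partition of unity on $N$, with compact supports contained in sets $B_j$ of the cover. Put $\rho_0(x,u):=\sum_j\chi_j(x)\rho_{B_j}(x,u)$. This function takes values in $[-1,1]$, is non-decreasing in $u$, is non-positive on $\hyp f$ and vanishes on $Z$.

At $z\in Z$ the covectors $d\rho_{B_j}(z)$ that occur are positive multiples of each other, because each defines the tangent half-space of $\hyp f$. So, above a compact coordinate ball, $|d\rho_0|$ has a positive lower bound on $Z$. Above such a ball $d\rho_0$ is also Lipschitz, uniformly in $u$. We claim that
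\begin{align}
x\in\overline P,\ \rho_0(x,u)=0\quad\Longrightarrow\quad d\rho_0(x,u)\neq0. \label{nondeg}
\end{align}
Suppose that $d\rho_0(x,u)=0$, and choose $z_k=(x_k,u_k)\in Z$ with $x_k\to x$. If $u_k\geq u$, then for small $\xi$,
\[
d\rho_0(z_k)\xi+C'|\xi|^2\geq\rho_0(z_k+\xi)\geq\rho_0((x_k,u)+\xi)\geq-C'(|x_k-x|+|\xi|)^2,
\]
with $C'$ independent of $k$. If $u_k\leq u$, the same holds with all inequalities and the sign of $C'$ reversed. Thus $d\rho_0(z_k)\to0$, which contradicts the lower bound. This proves \eqref{nondeg}.

Choose a smooth $\chi:N\to[0,1]$ with zero set $\overline P$. Let $R:=\sup|f|$ and $\zeta(u):=\operatorname{sgn}(u)(|u|-R)_+^2$, so that $\zeta=0$ if $R=\infty$. Define
\[
\rho(x,u):=\rho_0(x,u)-\frac{\chi(x)}{1+\exp u}+\zeta(u).
\]
Then $\rho\leq0$ on $\hyp f$, and on $Z$ we have $\rho=0$ and $d\rho=d\rho_0$. All three summands are non-decreasing in $u$. So, at a point with $d\rho=0$, we have $\chi(x)=0$ and $\zeta'(u)=0$, and the last two summands vanish to first order. By \eqref{nondeg}, $0$ is therefore a regular value of $\rho$. Finally, put
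\[
\Phi(x):=\max\big\{f(x),\ \inf\{u\mid\rho(x,u)\geq0\}\big\}.
\]
Then $\{\rho>0\}\subseteq\epi\Phi\subseteq\{\rho\geq0\}$, $\Phi=f$ on $P$, and $f\leq\Phi\leq R+2$.
\end{proof}

\section{Insertion of future sets}\label{s4}

Choose a smooth future timelike vector field $Y_0$ on $M$ with $F(Y_0)<1$. It is complete, since $|Y_0|_h\leq2$. The vector field $Y:=(1,Y_0,1)$ lies in the interior of $K\subseteq TX$. Its flow identifies $X$ with $\R\times N$, where $N:=\{t=0\}$. We write the points as $(t,\xi)$, so that the flow is translation in $t$, and we use a product metric on $\R\times N$. The aim of this section is the following version of Ilmanen's lemma.

\begin{theorem}\label{ins}
Let $f^-,f^+:N\to[0,1]$ with $\Delta:=f^+-f^-\geq0$. Suppose that $\{t\geq f^+\}$ is a future set and $\{t\leq f^-\}$ is a past set. Let $V$ be the set of points at which $\Delta>0$, or near which $f^+$ is semiconcave and $f^-$ is semiconvex.

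Then $V$ is open, and there is a continuous function $f$ with $f^-\leq f\leq f^+$ which is $C^{1,1}_{loc}$ on $V$ and for which $\{t\geq f\}$ is a future set. Where $\Delta(\xi)>0$, the covector $dt-df$ is positive on $K_{(f(\xi),\xi)}\setminus\{0\}$.
\end{theorem}

We begin with two observations. Above a compact coordinate ball of $N$, and for $t\in[-1,2]$, there is $C$ such that
\begin{align}
(1,w)\in K\quad\text{whenever }|w|\leq1/C. \label{int}
\end{align}
Hence $f^\pm$ are locally Lipschitz, and $V$ is open. Next, follow an integral curve of the extension $\bb$ from Lemma \ref{cone}(ii), forward for $f^+$ and backward for $f^-$. This shows that, at points of differentiability,
\begin{align}
(dt-df^\pm)(b)\geq0\quad\text{for } b\in K_{(f^\pm(\xi),\xi)}. \label{HJ}
\end{align}

\begin{lemma}\label{approx}
For every continuous $\ep:V\to(0,1]$ there are $\tilde f^\pm\in C^{1,1}_{loc}(V)$ such that, on $V$,
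\begin{align}
|\tilde f^\pm-f^\pm|\leq\ep\Delta,\qquad(dt-d\tilde f^\pm)(b)\geq-\ep\Delta|b|\quad\text{for } b\in K_{(f^\pm(\xi),\xi)}. \label{err}
\end{align}
\end{lemma}

\begin{proof}
We treat $f^+$; for $f^-$, exchange convexity and concavity. It suffices to show that each point of $V$ has a neighbourhood on which \eqref{err} can be achieved for every constant $\ep>0$. Indeed, let $(\chi_j)_{j\geq1}$ be a subordinate locally finite partition of unity with compact supports. Choose local solutions $\tilde f_j$ for constants $\ep_j$ with $\ep_j(1+|d\chi_j|)\leq2^{-j}\ep$ on $\supp\chi_j$. Then $\sum_j\chi_j\tilde f_j$ satisfies \eqref{err}, because its differential is
\[
\sum_j\chi_j\,d\tilde f_j+\sum_j(\tilde f_j-f^+)\,d\chi_j .
\]

Near a point with $\Delta>0$, mollify $f^+$ in a chart at a scale $\eta$. The differential of the result at $\xi$ is an average of $df^+(\xi')$ over $|\xi'-\xi|\leq\eta$. Applying \eqref{HJ} to $\bb(f^+(\xi'),\xi')$, we see that both errors are $O(\eta)$. This is enough, as $\Delta$ is locally bounded away from $0$.

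Near any other point of $V$, take a coordinate ball $\overline B_{4r}$ centered there on which $f^+-\Lambda_0|\cdot|^2$ is concave and $f^-+\Lambda_0|\cdot|^2$ is convex, with $\Lambda_0\geq1$. For large $\Lambda\geq2\Lambda_0$, define $\tilde f\leq f^+$ by requiring $\tilde f+\Lambda|\cdot|^2$ to be the convex envelope of $w:=f^++\Lambda|\cdot|^2$ on $\overline B_{4r}$. Below, $C$ denotes constants independent of $\Lambda$.
\medskip

\noindent\textbf{First step: $\tilde f$ is $C^{1,1}_{loc}$ on $B_r$.}

Fix $\xi\in B_r$, and let $l$ be an affine function supporting the envelope at $\xi$. By Carath\'eodory's theorem, $\xi=\sum_i\lambda_i\xi_i$ is a finite convex combination of points at which $l$ touches $w$ from below. The inequality $l\leq w$ at the midpoint of $\xi_i$ and $\xi_j$ gives $|\xi_i-\xi_j|\leq2\operatorname{Lip}(f^+)/\Lambda$. So $\xi_i\in B_{2r}$ if $\Lambda$ is large. By semiconcavity, $w$ is differentiable at $\xi_i$, and
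\[
w(\xi_i+k)\leq l(\xi_i+k)+(\Lambda+\Lambda_0)|k|^2\quad\text{for }|k|\leq2r.
\]
Averaging gives the same bound for the envelope at $\xi$. The envelope is thus convex and semiconcave on $B_r$, as required. With $p:=D\tilde f(\xi)$, $p_i:=Df^+(\xi_i)$ and $\sigma:=\sum_i\lambda_i|\xi_i-\xi|^2$, we also obtain
\begin{align}
p_i-p=-2\Lambda(\xi_i-\xi),\qquad p=\sum_i\lambda_ip_i,\qquad\tilde f(\xi)=\sum_i\lambda_if^+(\xi_i)+\Lambda\sigma. \label{env}
\end{align}

\noindent\textbf{Second step: Comparison with the gap.}

The function $\Delta$ is non-negative, Lipschitz and semiconcave. Evaluating it at $\xi'-sD\Delta(\xi')$ for a small fixed $s>0$ gives $|D\Delta(\xi')|^2\leq C\Delta(\xi')$ for a.e.\ $\xi'\in B_{2r}$. So $\sqrt\Delta$ is Lipschitz there, and $\Delta(\xi)-\Delta(\xi_i)\leq C\sqrt{\Delta(\xi)}\,|\xi_i-\xi|$. Put
\[
\delta:=f^+(\xi)-\sum_i\lambda_if^+(\xi_i)=(f^+-\tilde f)(\xi)+\Lambda\sigma .
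\]
Both terms on the right are non-negative. Writing $f^+=\Delta+f^-$ and using the semiconvexity of $f^-$, we get
\[
\delta\leq C\sqrt{\Delta(\xi)\sigma}+\Lambda_0\sigma\leq C\sqrt{\Delta(\xi)\delta/\Lambda}+\delta/2 .
\]
Therefore
\begin{align}
(f^+-\tilde f)(\xi)+\Lambda\sigma=\delta\leq C\Delta(\xi)/\Lambda. \label{gap}
\end{align}

\noindent\textbf{Third step: The differential inequality.}

Let $z:=(f^+(\xi),\xi)$ and $z_i:=(f^+(\xi_i),\xi_i)$. Let $b\in K_z$ be a unit vector with extension $\bb$. We have $\sum_i\lambda_i(z_i-z)=(-\delta,0)$ and $|z_i-z|\leq C|\xi_i-\xi|$. Taylor's formula thus gives $|\sum_i\lambda_i\bb(z_i)-b|\leq C(\delta+\sigma)$. With $P:=dt-p$ and $P_i:=dt-p_i$, it follows from \eqref{HJ} and \eqref{env} that
\begin{align*}
0\leq\sum_i\lambda_iP_i(\bb(z_i))&=P\Big(\sum_i\lambda_i\bb(z_i)\Big)+\sum_i\lambda_i(P_i-P)(\bb(z_i)-b)\\
&\leq P(b)+C(\delta+\sigma+\Lambda\sigma).
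\end{align*}
By \eqref{gap}, both inequalities in \eqref{err} hold on $B_r$ with $\ep=C/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ins}]
Let $\omega:X\to\R$ be a smooth function with $d\omega\geq0$ on $K$, to be chosen later. Put
\[
\theta:=\frac{\exp\omega}{1+\exp\omega},\qquad\ep(\xi):=\min_{0\leq t\leq1}\big(\theta(1-\theta)\big)(t,\xi)\leq\frac14 .
\]
Take $\tilde f^\pm$ from Lemma \ref{approx}, and note that $\tilde f^+-\tilde f^-\geq\Delta/2$. On $\R\times V$ define $\rho:=t-\theta\tilde f^--(1-\theta)\tilde f^+$. With $P^\pm:=dt-d\tilde f^\pm$,
\begin{align}
d\rho=\theta P^-+(1-\theta)P^++\theta(1-\theta)(\tilde f^+-\tilde f^-)\,d\omega. \label{drho}
\end{align}
In particular, $d\rho(Y)\geq1$. So $\{\rho=0\}$ is the graph of a function $f\in C^{1,1}_{loc}(V)$, and on it $d\rho$ is a positive multiple of $dt-df$. By \eqref{err},
\[
\rho(f^+(\xi),\xi)\geq(\theta-\ep)\Delta\geq0\quad\text{and}\quad\rho(f^-(\xi),\xi)\leq(\ep-(1-\theta))\Delta\leq0 .
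\]
Hence $f^-\leq f\leq f^+$. From now on $\theta$ is evaluated at $(f(\xi),\xi)$. Since $|f-\theta f^--(1-\theta)f^+|\leq\ep\Delta$, we have
\begin{align}
f-f^-\leq2(1-\theta)\Delta,\qquad f^+-f\leq2\theta\Delta. \label{dist}
\end{align}

By \eqref{int} and \eqref{err}, the covectors $P^\pm$ are bounded in terms of $K$ alone, locally on $N$. Let $b\in K_{(f(\xi),\xi)}$, and apply \eqref{err} to $\bb(f^\pm(\xi),\xi)$. This gives
\[
P^\pm(b)\geq-C(\xi)\big(\ep\Delta+|f-f^\pm|\big)|b|,
\]
where $C:N\to(0,\infty)$ is smooth and does not depend on $\omega$. Together with \eqref{drho}, \eqref{dist} and $\ep\leq\theta(1-\theta)$, we obtain
\[
d\rho(b)\geq\theta(1-\theta)\Delta\Big(\tfrac12d\omega(b)-5C(\xi)|b|\Big).
\]
By Lemma \ref{cone}(iii) we can choose $\omega$ with $d\omega(b)\geq12C(\xi)|b|$ on $K$. This proves the last assertion of the theorem.

On $N\setminus V$ we have $\Delta=0$, and we put $f:=f^+$. Then $f$ is continuous on $N$, since $f^-\leq f\leq f^+$. Suppose that $z\preceq z'$, where $z$ lies in the closed set $\{t\geq f\}$ and $z'$ does not. Join them by a curve as in Remark \ref{rem}. Its last point in $\{t\geq f\}$ has the form $(f(\xi),\xi)$. If $\Delta(\xi)>0$, then $t-f$ has positive derivative along the curve at this point, which is impossible. If $\Delta(\xi)=0$, the point lies in the future set $\{t\geq f^+\}\subseteq\{t\geq f\}$, and hence so does $z'$. This is again a contradiction.
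\end{proof}

\section{Application to optimal transport}\label{s5}

The Lax-Oleinik semigroups are
\[
T_tf(y):=\inf_{x\in J^-(y)}\big(f(x)+c_t(x,y)\big),\qquad\hat T_tf(x):=\sup_{y\in J^+(x)}\big(f(y)-c_t(x,y)\big).
\]
The inequality $\Psi(y)-\Phi(x)\leq c_t(x,y)$ holds for all $x,y$ if and only if $\Psi\leq T_t\Phi$. Put $\varphi_t:=T_t\varphi$ and $\psi_t:=\hat T_{1-t}\psi$. The following standard relations follow from $c_{s+t}(x,z)\leq c_s(x,y)+c_t(y,z)$, with equality along minimizers (see \cite{M}, Section 5). For $0<s<t<1$ and $\gamma\in A$,
\begin{align}
\psi\leq\psi_t\leq\varphi_t\leq\varphi,\qquad\psi_t\leq T_{t-s}\psi_s,\qquad\varphi_t(\gamma(t))=\psi_t(\gamma(t))=u_\gamma(t). \label{LO}
\end{align}
We write $A_t:=\{\gamma(t)\mid\gamma\in A\}$.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $t$, and let $Q\subseteq\Omega$ be compact. Then $\ell(\gamma(0),\gamma(1))$ has a positive lower bound among the rays with $\gamma(t)\in Q$. Otherwise a sequence of such rays would shrink to a point $x\in Q$, and $(x,x)$ would belong to $\supp\pi$.

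For every $\gamma\in A$ we have
\[
\psi(\gamma(1))-c_{1-t}(\cdot,\gamma(1))\leq\psi_t\leq\varphi_t\leq\varphi(\gamma(0))+c_t(\gamma(0),\cdot),
\]
with equality at $\gamma(t)$. By Corollary \ref{balls}(i) and its dual, Proposition \ref{maj} applies to $N=\Omega$, $f=\varphi_t$ and $P=A_t\cap\Omega$. It gives $\Phi_t\geq\varphi_t$ on $\Omega$, and we put $\Phi_t:=\varphi_t$ elsewhere. Applying the proposition to $-\psi_t$ gives $\Psi_t\leq\psi_t$ in the same way. This proves (ii) and, by \eqref{LO}, the boundedness.

For $s<t$ we have $\Psi_t\leq\psi_t\leq T_{t-s}\varphi_s\leq T_{t-s}\Phi_s$. The values along rays are unchanged, so $(\Phi_s,\Psi_t)$ is calibrated. If $(\varphi,\psi)$ is optimal, then $\gamma\mapsto u_\gamma(t)$ belongs to $L^1(\Pi)$. Hence $\Phi_t,\Psi_t\in L^1(\mu_t)$, their measurability being a consequence of Lusin's theorem. This proves (i).

By \eqref{normal}, a point $(\gamma(t),u_\gamma(t))$ above $\Omega$ is vertical exactly when $|\dot\gamma(t)|_g=0$. It remains to show that $x:=\gamma(t)\in\Omega$ if $\gamma$ is timelike. If not, there are rays $\gamma_k$ whose two endpoints converge to $x$. The calibration gives
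\[
c(\gamma(0),\gamma(1))+c(\gamma_k(0),\gamma_k(1))\leq c(\gamma(0),\gamma_k(1))+c(\gamma_k(0),\gamma(1)).
\]
Since $c$ is continuous on the open set $I^+$, the limit yields $1\leq t^2+(1-t)^2$, which is false.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Let $R:=1+\sup\{|u_\gamma(t)|\mid\gamma\in A,\ 0\leq t\leq1\}\in[1,\infty]$. Define $\varphi':=\varphi$ on $A_0$ and $\varphi':=R$ elsewhere. Likewise, define $\psi':=\psi$ on $A_1$ and $\psi':=-R$ elsewhere. This pair is again calibrated, and it satisfies \eqref{LO} for all $\gamma\in A$.
\medskip

\noindent\textbf{First step: The obstacles.}

Consider the future set and the past set
\begin{align*}
G^+&:=\{t\geq1\}\cup\{z\mid(0,x,u)\preceq z\text{ for some }(x,u)\in\epi\varphi'\},\\
G^-&:=\{t\leq0\}\cup\{z\mid z\preceq(1,y,u)\text{ for some }(y,u)\in\hyp\psi'\}.
\end{align*}
In the coordinates of Section \ref{s4}, define functions with values in $[0,1]$ by
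\[
f^+(\xi):=\inf\{t\mid(t,\xi)\in G^+\},\qquad f^-(\xi):=\sup\{t\mid(t,\xi)\in G^-\}.
\]
Suppose that $z\preceq z'$, and let $z''$ be obtained from $z'$ by following $Y$ for a positive time. Since $Y_0$ is timelike and $F(Y_0)<1$, the $M$-components of $z$ and $z''$ are chronologically related, and all three inequalities in $z\preceq z''$ are strict. So this relation is stable under small perturbations of $z$ and $z''$. It follows that $\overline{G^+}=\{t\geq f^+\}$ and that this is a future set. Dually, $\overline{G^-}=\{t\leq f^-\}$ is a past set.

If $f^+(\xi)<f^-(\xi)$ for some $\xi$, the same strict inequality gives $(x,u)\in\epi\varphi'$ and $(y,u')\in\hyp\psi'$ with $c(x,y)<u'-u$. This is impossible, so $f^-\leq f^+$. Let $V$ and $f$ be given by Theorem \ref{ins}, and put $G:=\{t\geq f\}$.
\medskip

\noindent\textbf{Second step: Definition of $U$.}

For $0<t<1$ put
\[
U(t,x):=\max\big\{\psi'_t(x),\ \inf\{u\mid(t,x,u)\in G\}\big\}.
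\]
Both entries of the maximum satisfy the inequality $U_t\leq T_{t-s}U_s$, the first by \eqref{LO} and the second because $G$ is a future set. Hence so does $U$. Since $G^+\subseteq G$, we have $\psi'_t\leq U_t\leq\varphi'_t$. Thus $|U|\leq R$ and $U_t(\gamma(t))=u_\gamma(t)$. Property (i) of Theorem \ref{main} follows as before.

The set $\{t>f\}$ is disjoint from $\overline{G^-}$, which contains the hypograph of $(t,x)\mapsto\psi'_t(x)$. Therefore, in the region $0<t<1$,
\[
\{t>f\}\subseteq\epi U\subseteq\{t\geq f\}.
\]
So $\Gr U$ is the graph of $f$ in this region, and its points with $\xi\in V$ are regular. Where $\Delta(\xi)>0$, the covector $dt-df$ is positive on $\partial_u\in K$, so we also get a regular point of $\Gr U_t$. The remaining points of $\Gr U$ are the \emph{contact points}
\[
z=(t,x,u)\in\overline{G^+}\cap\overline{G^-},\qquad0<t<1.
\]
They satisfy $|u|\leq R-1$, because $\varphi'\geq1-R$ and $\psi'\leq R-1$.
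\medskip

\noindent\textbf{Third step: Regularity at contact points.}

Let $D_0$ be the closure of $\epi\varphi\cap(A_0\times\R)$, and let $D_1$ be the closure of $\hyp\psi\cap(A_1\times\R)$. Consider a contact point $z$ with $(x,u)\notin D_0\cup D_1$. There is $\kappa>0$ such that $\varphi(x_0)>u+\kappa$ whenever $x_0\in A_0$ and $d_h(x_0,x)<3\kappa$.

Let $z'=(t',x',u')\in G^+$ be close to $z$. Then $(0,x_0,u_0)\preceq z'$ for some $x_0,u_0$ with
\[
\varphi'(x_0)\leq u_0\leq u'<\min\{R,u+\kappa\}.
\]
Hence $x_0\in A_0$ and $\ell(x_0,x')\geq d_h(x_0,x')/2\geq\kappa$. By the assumption on $S_0$, the number $\ell(x_0,x')$ is also bounded from above. So Corollary \ref{balls}(ii) gives a ball of fixed radius in $G^+$ with $z'$ on its boundary. Passing to limits, we find such a ball in $\{t\geq f^+\}$ at every point of the graph of $f^+$ near $z$.

This property survives the smooth change to the coordinates $(t,\xi)$, with a smaller radius. As $f^+$ is Lipschitz, the balls give upper supporting paraboloids of uniform opening on neighbourhoods of uniform size. Hence $f^+$ is semiconcave near the point $\xi$ that corresponds to $z$. Dually, $f^-$ is semiconvex there. Thus $\xi\in V$, and $z$ is regular.

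The graph of $f$ is tangent at $z$ to one of these balls, whose normal has a non-zero $M$-component. So $(x,u)$ is a regular point of $\Gr U_t$ as well.
\medskip

\noindent\textbf{Fourth step: The cases (a), (b) and (c).}

We check that $(x,u)\notin D_0$ for a contact point in each case. The argument for $D_1$ is dual. Case (a) is clear, since $D_0\subseteq S_0\times\R$. In the other two cases suppose that $(x,u)\in D_0$. We claim that there is $y\in J^+(x)\setminus\{x\}$ with
\begin{align}
\frac{c(x,y)}{1-t}\leq\psi(y)-u\leq c(x,y), \label{contra}
\end{align}
which is absurd.

In case (b) we have $x\in S_0$ and $\varphi(x)\leq u$. Since $z\in\overline{G^-}$ and $u>-R$, the assumption on $S_1$ and the continuity of $\psi$ give $y\in S_1\cap J^+(x)$ satisfying the first inequality. The second follows from $\varphi(x)\leq u$, and $y\neq x$ because $x\notin S_0\cap S_1$.

In case (c) take $y:=\gamma(1)\in I^+(x)$, so that the first inequality is an equality. There are $x_k\to x$ with $\limsup_k\varphi(x_k)\leq u$. The second inequality is the limit of $\psi(y)-\varphi(x_k)\leq c(x_k,y)$.

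Finally, in case (c) the point is not vertical, by Corollary \ref{balls}(i). Hence $U$ is $C^{1,1}$ near $(t,x)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Let $\Sigma_t$ be the projection to $\Omega$ of the vertical points of $\Gr\Phi_t$ and $\Gr\Psi_t$. In a local $C^{1,1}$ parametrization of either graph, the projection is a $C^{1,1}$ map from an open subset of $\R^n$ to $\R^n$. Its rank at the vertical points is $n-1$. Moreira's version of the Morse-Sard theorem \cite{Mo} states that a $C^{k,\alpha}$ map of this kind, with $k\geq1$ and $0\leq\alpha\leq1$, sends the points of rank at most $p<n$ to a set of vanishing $\mathcal H^{p+(n-p)/(k+\alpha)}$-measure. With $k=\alpha=1$ and $p=n-1$, we get $\mathcal H^{n-1/2}(\Sigma_t)=0$. The other assertions follow from Theorem \ref{main}(ii) and (iii).

(ii) Let $\rho$ be the defining function of $\Gr\Phi_t$ from Proposition \ref{maj}, and let $v:=\dot\gamma(t)/F(\dot\gamma(t))$. By Lemma \ref{cone}(i), $v$ lies on the boundary of the ellipsoid $E_{\gamma(t)}$, whose outer conormal there is $g(v,\cdot)+|v|_g\,d\tau$. By \eqref{normal}, $v$ is therefore the unique minimum point on $E_{\gamma(t)}$ of the covector $d_x\rho(\gamma(t),u_\gamma(t))$. This minimum point depends smoothly on the base point and on the non-zero covector. On compact subsets of $\Omega\times\R$, $d_x\rho$ is Lipschitz, and by the last assertion of Corollary \ref{balls} it is bounded away from $0$ at the points in question.
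\end{proof}

\section{Appendix: Examples}

We use Minkowski space with coordinates $(a,b,w)\in\R\times\R\times\R^{n-2}$ and metric $g=-da\,db+|dw|^2$. Let $h$ be Euclidean and $\tau:=a+b$. Then \eqref{steep} holds.

\begin{example}[Forced jumps and the dimension $n-\frac12$]\rm\label{ex1}
Let $S\subseteq[0,1]$ be the symmetric Cantor set whose $k$-th stage consists of $2^k$ intervals of length $4^{-k}(k+1)^{-4}$. It has Hausdorff dimension $\frac12$, and its gaps $I$ satisfy $\sum|I|^{1/2}<\infty$. The bounded function $j(a):=\sum_{I\subseteq[0,a]}|I|^{1/2}$ satisfies $j(a')-j(a)\geq\sqrt{a'-a}$ for $a\leq a'$ in $S$.

Let $\nu$ be a probability measure with support $S$ and with an atom at $0$. Let $\mu_0$ be the product of $\nu$ and Lebesgue measure on $[0,1]^{n-1}$. Put $m(0):=3$ and $m(a):=2$ for $a>0$, and let $\pi$ be induced by the map
\[
(a,b,w)\mapsto(a,b+m(a),w).
\]
All mass moves along lightlike lines, and the supports are compact and disjoint. Define
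\[
\phi(a,b,w):=2m(a)b-16j(a)-16\cdot\mathbf 1_{\{a>0\}}.
\]
Let $\varphi:=\phi$ on $S_0$ and $\psi:=\phi-m(a)^2$ on $S_1$. Elsewhere let $\varphi$ and $-\psi$ be equal to a large constant.

This pair is calibrated. Indeed, let $x=(a,b,w)\in S_0$ and $y=(a',b',w')\in S_1\cap J^+(x)$. Then $a\leq a'$, $\beta:=b'-b\in[1,4]$ and $\ell(x,y)\geq\beta-2\sqrt{a'-a}$. If $m(a)=m(a')=m$, we get
\[
\psi(y)-\varphi(x)\leq2m\beta-m^2-16\sqrt{a'-a}\leq\beta^2-16\sqrt{a'-a}\leq c(x,y),
\]
with equality on the graph of the map. If $a=0<a'$, then $\psi(y)<0\leq\varphi(x)$. Since the pair is bounded and Borel, both it and $\pi$ are optimal. The set $A_t$ has dimension $n-\frac12$ and is covered by lightlike rays. So the exponent in Corollary \ref{cor}(i) is sharp.

Now let $(\Phi,\Psi)$ be any $(c_{t-s},\pi_{s,t})$-calibrated pair, where $0<s<t<1$. Compare two nearby transported points on the same line $\{(a,w)=\text{const}\}$, for both of which the calibration is an equality. This gives
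\[
|\Phi(a,b,w)-\Phi(a,b',w)-2m(a)(b-b')|\leq\frac{(b-b')^2}{t-s}.
\]
Hence, on almost every such line, $\Phi$ agrees a.e.\ on $[sm(a),sm(a)+1]$ with an affine function of $b$ of slope $2m(a)$. The slope is $6$ for $a=0$, and it is $4$ on lines arbitrarily close to these. So, for a.e.\ $w$, the function $\Phi$ cannot be continuous at two of these points $(0,b,w)$ with $3s<b<2s+1$. Thus $\Phi$ is discontinuous on a set of positive $\mu_s$-measure. Nevertheless, $\Phi_s$ and $\Psi_t$ from Theorem \ref{main} are bounded, and their completed graphs are $C^{1,1}_{loc}$ hypersurfaces above all of $M$.
\end{example}

\begin{example}[Forced corners]\rm\label{ex2}
Let $n=2$. Put positive mass on the two lightlike rays from $(0,1)$ to $(0,2)$ and from $(1,0)$ to $(2,0)$. Let $\varphi=100$ at their initial points and $\psi=101$ at their endpoints. For any functions satisfying Theorem \ref{main}(i), comparison with these rays at time $\frac34$ gives
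\[
\Phi_{1/2}\geq80\quad\text{near the origin, outside the quadrant }\{a>0,\ b>0\}.
\]
We now add rays of positive mass starting at the points $x_k:=(1/k,1/k)$, in two different ways. In both, $\varphi$ and $-\psi$ are equal to a large constant at all unspecified points. The pair is calibrated, because no $x_k$ lies in the past of $(0,2)$ or $(2,0)$.
\begin{enumerate}[(a)]
\item Take constant rays, with $\varphi(x_k)=\psi(x_k)=0$. Then $\Phi_{1/2}(x_k)=0$, so the point at height $40$ above the origin belongs to $\Gr\Phi_{1/2}$. Near this point the epigraph lies above the quadrant, so the point is not regular. Here the origin is not in $\Omega$.
\item Take the rays from $x_k$ to $y:=(5,5)$, with $\psi(y)=0$ and $\varphi(x_k)=-c(x_k,y)$. Now $\Omega=M$. Suppose that $\Phi_t=\Psi_t=U_t$ for all $t$. Comparison with these rays at small times gives $U_{1/2}\leq0$ in the open quadrant near the origin. So $\Gr U_{1/2}$ has a corner above the origin, which belongs to $S_0\setminus S_1$. The same holds for nearby times, and hence for $\Gr U$.
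\end{enumerate}
\end{example}

\end{document}
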